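# Region graph belief-propagation with growing regions: A triple-logarithmic law in two dimensions and non-convergence above four

Claude

*Autonomous unpublished manuscript*

## Abstract

Region graph belief-propagation improves on the Bethe-Peierls approximation by treating blocks of side $n$ exactly. Its transition temperature is expected to approach the true one as $n$ grows. We examine this expectation for the zero-field nearest-neighbour Ising ferromagnet on $\mathbb Z^d$, using the non-redundant region graph of Zhou and Wang and its $d$-dimensional analogue. Let $\beta_n$ be the inverse temperature at which the paramagnetic fixed point loses linear stability against symmetry-breaking perturbations. On the square lattice we prove that $\beta_n$ converges to the critical value $\beta_c$, with

$$\beta_c-\beta_n=(1+o(1))\,\frac{\log\log\log n}{4n}.$$

This exceeds the finite-size scaling prediction by an unbounded factor. In every dimension $d\ge5$ we prove that convergence fails: $\sup_n\beta_n<\beta_c$. Both effects come from the places where four blocks meet. Dimensions three and four remain open.

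## 1 Introduction

Cluster approximations treat the correlations inside small regions exactly and the remaining ones self-consistently. The cluster variation method [1] and the region graph method [2] are the standard frameworks. Each offers a sequence of approximations with growing regions, and their use near a phase transition presumes that the predicted critical points converge to the true one. The coherent anomaly method [3] extracts critical exponents from such sequences. Finite-size scaling [4] suggests that the error for regions of side $n$ has order $n^{-1/\nu}$, which is $1/n$ for the planar Ising model.

Zhou and Wang [5] derived a region graph belief-propagation (rgBP) equation from a partition function expansion, and applied it to the square lattice with $n\times n$ regions. The same iteration is now used to contract tensor networks, under the name block belief propagation [6]. For $n\le10$ they computed the temperature at which the paramagnetic solution of the ferromagnet becomes unstable. They expected it to converge to Onsager's value. Their power-law fits gave the exponents $0.71$ and $0.82$, depending on whether the limit was fitted or fixed.

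Convergence of the free energy is known for a hierarchy of cluster variation approximations [7], but this does not locate an instability. Between the true and the predicted critical temperatures, message passing selects a spurious ordered fixed point, which obstructs the loop corrections built on it [8]. We know of no earlier proof that this window closes for rgBP, or that it can stay open.

In this paper we settle the question for the zero-field ferromagnet when $d=2$ and when $d\ge5$. In two dimensions the window closes, and the instability temperature satisfies

$$T_c^{(n)}-T_c=(1+o(1))\,\frac{T_c^2}{4}\,\frac{\log\log\log n}{n}.$$

For $d\ge5$ its width is bounded below, uniformly in $n$.

The two results have a common cause. The rgBP equation does not close the loop formed by four blocks around a corner. It replaces that loop by an infinite spiral, however large the blocks are. In two dimensions, with correlation length $\xi$, propagation through $\ell$ turns of the spiral costs only a factor $1/\ell$, up to $\ell\approx\log\xi$. Each corner therefore amplifies a perturbation by $\log\log\xi$, while passing to the next corner costs $e^{-n/\xi}$. Balancing the two gives the triple logarithm. For $d\ge5$ the corner is a plane of codimension two, and the spiral creates a transition along this plane above the bulk critical temperature.

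The planar proof uses Lis's results on the Kac-Ward operator [9, 10] and an exact Green function on the spiral. That formula combines elliptic plane waves [11] with Sommerfeld's contour method, whose version for the lattice Helmholtz equation is in [12]. It is closely related to Baxter's corner transfer matrix [13]. The high-dimensional proof uses the fact that covers increase the susceptibility, which Watanabe [14, Theorem D] proved for all finite covers. We need a quantitative form for two sheets, and we iterate two-sheeted covers as Csikvári did for matchings [15]. That a branch locus acts as a defect which can favour order was observed by renormalization group methods in [16].

Section 2 defines the threshold and states the theorems. Section 3 describes propagation around one corner. Section 4 treats the square lattice and Section 5 treats $d\ge5$. We conclude in Section 6. Two appendices contain the longer derivations.

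## 2 The Model and Its Tree Representation

### 2.1 Region graph belief-propagation equation

Consider spins $\sigma_v=\pm1$ on $\mathbb Z^d$ with energy $-\sum\sigma_v\sigma_w$, summed over nearest-neighbour edges. Let $\beta_c$ be the critical inverse temperature. Tile the lattice by cubes of side $n$, called *blocks*. For $d=2$ these are the square regions of [5]. The stripe and rod regions of [5] only relay messages between two blocks, and eliminating them gives

$$p_{B'\to B}(\sigma_F)\ \propto\ \sum_{\sigma_{B'}}\exp\Big(\beta\sum_{vw}\sigma_v\sigma_w\Big)\prod_{B''\sim B',\,B''\ne B}p_{B''\to B'} .\tag{1}$$

Here $F$ is the face of $B$ next to $B'$, and $vw$ runs over the edges inside $B'$ or between $B'$ and $B$. We take (1) as the rgBP equation in every dimension.

The *paramagnetic fixed point* $p^*$ is the limit of (1) iterated from constant messages. Its existence is shown below. Perturb it to $p^*(1+f)$, with $f$ odd under spin reversal. Let $\mathcal J$ be the linearization of (1), acting on bounded families of odd functions, and let $\rho_n(\beta)$ be its spectral radius. The instability threshold is

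$$\beta_n=\sup\{\beta>0:\rho_n(\beta)<1\}.$$

**Theorem 1.** *Let $d=2$ and $L=\log\log\log n$. There is a constant $C$ such that, for all large $n$,*

$$L-C\log L\ \le\ 4n(\beta_c-\beta_n)\ \le\ L+C .$$

**Theorem 2.** *Let $d\ge5$. There is $\beta^*<\beta_c$, depending only on $d$, such that $\rho_n(\beta)\ge1$ for all $n\ge1$ and all $\beta\ge\beta^*$.*

### 2.2 The tree of blocks

Take one copy of a block for each non-backtracking walk of blocks starting at a fixed block $B_0$. Join consecutive copies as in $\mathbb Z^d$. The result is a covering graph $X_n$ of $\mathbb Z^d$ whose blocks form a tree. It is the computation tree [17] of (1).

The $t$-th iterate from constant messages is proportional to the partition function of a branch of depth $t$, with the receiving face fixed. By Griffiths' inequalities the free-boundary states of these branches converge, so the iterates converge. Write $\langle\cdot\rangle$ for the free-boundary state on $X_n$, and put

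$$\chi_t=\sum_{B:\ \mathrm{dist}(B_0,B)=t}\ \sum_{v\in B_0,\,w\in B}\langle\sigma_v\sigma_w\rangle .$$

**Lemma 1.** *We have $\rho_n(\beta)=\lim_t\chi_t^{1/t}$. In particular $\rho_n$ is non-decreasing.*

*Proof.* Constants here may depend on $n$ and $\beta$. Odd perturbations do not change normalizations at first order. Hence $(\mathcal Jf)_{B'\to B}$ is the sum of the conditional expectations of the incoming $f_{B''\to B'}$ given $\sigma_F$. By the Markov property, $\mathcal J^tf$ is the corresponding sum over faces at depth $t$.

Expand $f$ and the indicator of the conditioning in products of spins. For sets $S,S'$ of odd size, the random-cluster representation gives

$$0\le\langle\sigma_S\sigma_{S'}\rangle\le\sum_{v\in S,\,w\in S'}\langle\sigma_v\sigma_w\rangle .$$

Thus $\|\mathcal J^t\|\le C\chi_t$.

Conversely, let each $f$ be the sum of the spins of its face. By Griffiths' inequality, moving $v$ or $w$ within its block changes $\langle\sigma_v\sigma_w\rangle$ by a bounded factor. Hence $\|\mathcal J^t\|\ge c\chi_t$. ∎

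## 3 Propagation Around a Block Corner

In Sections 3 and 4 and Appendix A, $d=2$ and $n$ is large. Put

$$m=4(\beta_c-\beta),\qquad \xi=1/m,\qquad N=mn,$$

and assume $L/2\le N\le2L$. The constants $C,c$ are absolute, and $a\lesssim b$ means $a\le N^Cb$. Norms are $\ell^2$ norms or the associated operator norms.

Place the vertices $v=v_1+iv_2$ at $(\mathbb Z+\frac12)^2$ and the block corners at $n\mathbb Z^2$. Let $H$ be the infinite-sheeted cover of the lattice branched at $0$. It has polar coordinates $(r,\theta)$ with $\theta\in\mathbb R$, and its $q$-th quadrant is $q\pi/2<\theta<(q+1)\pi/2$. Every block corner $P$ of $X_n$ is surrounded by an infinite spiral of blocks, its *star*. The star is a copy of the part of $H$ over $|v_1|,|v_2|<n$.

### 3.1 The Kac-Ward operator

Write $(v,j)$ for the directed edge from $v$ to $v+i^j$. The position of a directed edge is that of its starting vertex. With $x=\tanh\beta$ and $\lambda=e^{i\pi/4}$, define on any cover of the lattice

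$$(U\psi)(v,j)=x\sum_{l=-1}^{1}\lambda^l\,\psi(v+i^j,\,j+l),\qquad G=(1-U)^{-1}.$$

We also use restrictions of $U$ to subsets of the directed edges. A subscript on $G$ names the graph.

**Lemma 2.**

1. *On every cover, and for every restriction, $\|U\|\le1-m/3$. Hence $\|G\|\le3\xi$.*
2. *On $H$ and its restrictions, for $r_0\le r_1\le2n$,*
$$\|1_{r\ge r_1}G1_{r\le r_0}\|+\|1_{r\le r_0}G1_{r\ge r_1}\|\le CN\xi\,e^{-m(r_1-r_0)} .$$
3. *Let $Z\subset X_n$ be a connected union of blocks. If $e$ ends at $v$, $g$ starts at $w$, and they lie on different edges, then $|G_Z(e,g)|\le\langle\sigma_v\sigma_w\rangle$.*
4. *If $v\ne w$ are corner vertices of blocks, then $\langle\sigma_v\sigma_w\rangle\le\sum|G_{X_n}(e,g)|$, summed over $e$ starting at $v$ and $g$ ending at $w$.*

*Proof.* As in [10], $U$ is a direct sum of $4\times4$ matrices, which map the edges leaving a vertex to those entering it. Up to diagonal phases each equals $xV$, where

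$$(Vb)_j=b_{j-1}+b_j+b_{j+1},\qquad b_{j+4}=-b_j .$$

The eigenvalues of $V$ are $1\pm\sqrt2$, and the larger one has eigenvectors $(\lambda^{\pm j})_j$. Since $x(1+\sqrt2)=1-m/2+O(m^2)$, part 1 follows.

For part 2 we use the Combes-Thomas method [18], with $\phi=(1-1/N)\sqrt{1+m^2r^2}$. Conjugation by $e^{\pm\phi}$ multiplies row $j$ of each matrix by $1\mp\nabla\phi\cdot i^j+O(m^2)$. Compressed to the top eigenspace of $V$, the matrix $\mathrm{diag}(\nabla\phi\cdot i^j)$ has norm $|\nabla\phi|/2$. First-order perturbation theory gives

$$\|e^{\pm\phi}Ue^{\mp\phi}\|\le1-\tfrac12(m-\sup|\nabla\phi|)+O(m^2)\le1-\frac m{3N}.$$

Summing the Neumann series proves part 2.

For the last two parts we use [9, Corollary 1.5]. On a finite plane graph, for $e,g$ on different edges, it expresses $G(e,g)$ as $x$ times a high-temperature sum, divided by the sum over even subgraphs. The numerator runs over subgraphs that avoid $e$ and $g$ and have sources at the end of $e$ and the start of $g$. Each term carries a phase given by half the turning angle of a non-crossing path from $e$ to $g$.

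A finite subtree of blocks, with its unit squares filled in, is a disc. Its corner vertices lie on the boundary. Compare the angles of a straight-line drawing of this disc with those inherited from the lattice. Both sum to $2\pi$ around each vertex and within each square, so the two Kac-Ward matrices are conjugate by a diagonal unitary. The formula therefore applies, and with Griffiths' inequality it gives part 3.

For part 4, attach pendant edges at $v$ and $w$ in the outer face. All non-crossing paths between them have the same turning angle, so the corresponding entry of $G$ has modulus $x\langle\sigma_v\sigma_w\rangle$. Expanding the first and last steps gives the bound. Both statements pass to infinite graphs because the Neumann series converges uniformly. ∎

### 3.2 The Green function of the spiral

Let $K,K'$ be the complete elliptic integrals of modulus $k=\sinh^22\beta$, and let $\Omega=2\pi K/K'$. The nome expansion $e^{-\Omega/2}=(1-k^2)/16+O((1-k^2)^2)$ gives

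$$4\sqrt2\,e^{-\Omega/2}=m+O(m^2),\qquad \log\Omega=e^L+O(1).\tag{2}$$

Write $\int_{(y)}$ for the integral over $u=t+iy$, $0\le t\le\Omega$, and put $\kappa(u)=(\pi/\Omega)/\sin(\pi u/\Omega)$. Appendix A constructs explicit plane waves $\varphi^\pm_u$. It shows that, if the quadrant indices of $e$ and $g$ differ by at least four, then

$$G_H(e,g)=\frac{c_0}{2\pi i}\int_{(\theta_e)}\!du\int_{(\theta_g)}\!du'\ \varphi^+_u(e)\,\varphi^-_{u'}(g)\,\big[\kappa(u'-u+i\pi)+\kappa(u'-u-i\pi)\big],\tag{3}$$

where $|c_0|=K'/4\pi^2$. The two terms in the bracket add, which produces the slow decay in the number of turns.

We need two consequences of (3). Let $M$ be the set of directed edges of the strip $|v_2|<n$ with $|v_1-n/2|\le\xi+2$. Let $h(v_1)$ rise linearly from $0$ to $1$ on $[n/2-\xi,n/2+\xi]$ and be constant on either side. On the strip, the commutator $J=[U,h]$ is a matrix on $M$ with $\|J\|\le Cm$.

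For $e,g\in M$, let $\Gamma^H_\ell(e,g)$ be the entry of $G_H$ between the lift of $e$ near angle $2\pi\ell$ and the lift of $g-n$ near angle $\pi$. Put

$$A_H=\sum_{\sqrt\Omega\le\ell\le\Omega}(-1)^\ell\,\Gamma^H_\ell .\tag{4}$$

**Proposition 3.**

(a) *Let $e,g$ have radii $r,r'$, and let their quadrant indices differ by $q\ge4$. Then, with $m'=m(1-Cm)$,*

$$|G_H(e,g)|\le\frac{C\gamma_q}{\sqrt{rr'}}\,e^{-m'(r+r')},\qquad \gamma_q=\frac1{\Omega\sinh\big(\pi^2(q-3)/2\Omega\big)} .$$

(b) *There are a number $\Lambda$ with $c\log\Omega\le|\Lambda|\le C\log\Omega$, and vectors $\psi^\pm$ on $M$, such that*

$$\|A_H-\Lambda\,\psi^+(\psi^-)^{\mathsf T}\|\lesssim\xi e^{-N},\qquad \|\psi^\pm\|\lesssim\sqrt\xi\,e^{-N/2},\qquad |(\psi^-)^{\mathsf T}J\psi^+|\gtrsim e^{-N}.$$

The proof is in Appendix A. Note that $\sum_{q\ge4}\gamma_q\le C\log\Omega$.

## 4 The Instability Temperature of the Square Lattice

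### 4.1 Stability at $N=L+C$

Assign each directed edge of $X_n$ to a nearest corner of its block. Let $1_P$ be the indicator of the edges assigned to $P$. These have $r\le n/\sqrt2$ in the star of $P$. Let $\zeta_P$ be a radial function on that star, equal to $1$ for $r\le n-2\xi$, equal to $0$ for $r\ge n-\xi$, and linear in between. Identifying each star with a part of $H$, put

$$G^\sharp=\sum_P\zeta_PG_H1_P,\qquad \mathcal E=\sum_P[U,\zeta_P]\,G_H1_P .$$

Then $(1-U)G^\sharp=1-\mathcal E$ on $X_n$. We use the submultiplicative norms

$$\|F\|_{(a)}=\sup_B\sum_{B'}e^{a\,\mathrm{dist}(B,B')}\,\|1_{B'}F1_B\| .$$

The commutator $[U,\zeta_P]$ has norm at most $Cm$ and is supported in $r\ge n-3\xi$. By Lemma 2(2), quadrants at distance $q\le3$ contribute at most $CNe^{-N/4}$ to $\|\mathcal E\|_{(0)}$. For $q\ge4$, Proposition 3(a) bounds the Hilbert-Schmidt norm of the relevant part of $G_H$ by $C\gamma_q\xi e^{-N}$. Therefore

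$$\|\mathcal E\|_{(0)}\le CNe^{-N/4}+Ce^{-N}\log\Omega .$$

By (2), this is below $1/2$ when $N=L+C'$ with $C'$ large.

For fixed $n$ the numbers $\gamma_q$ decay exponentially. So for small $a>0$ we still have $\|\mathcal E\|_{(a)}<1$ and $\|G^\sharp\|_{(a)}<\infty$. Then $G_{X_n}=G^\sharp\sum_j\mathcal E^j$ also has finite norm. Lemma 2(4) gives $\sum_te^{at}\chi_t<\infty$, and hence $\rho_n(\beta)<1$. This is the upper bound of Theorem 1.

### 4.2 Instability at $N=L-C\log L$

Assume $N\le L$. Let $Y$ be a connected component of the part of $X_n$ over the strip $|v_2|<n$. A *gate* is a component of the part of $Y$ over a translate $M+nj$, $j\in\mathbb Z$. Each gate is a copy of $M$. Because the blocks form a tree, it cuts $Y$ into a left part and a right part.

Let $P$ be the corner on the line $v_2=0$ immediately to the right of a gate. Measure angles about $P$ so that the gate is centred at $\pi$. Its $\ell$-th *successor* is the gate centred at $2\pi\ell$. Let $\Gamma_\ell$ be the submatrix of $G_Y$ with rows in the successor and columns in the gate. By symmetry it is the same matrix on $M$ for every gate. Define $A$ from the $\Gamma_\ell$ as in (4).

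*Step 1: if $AJ$ has spectral radius above $1$, then $\rho_n(\beta)>1$.*

Lift $h$ to a gate, and extend it by $0$ on the left part and by $1$ on the right part. From $[G_Y,h]=G_Y[U,h]G_Y$ we get

$$G_Y(e,g)=-(G_YJG_Y)(e,g)$$

for $e$ on the right and $g$ on the left. Along a chain of successors with indices $\ell_1,\dots,\ell_t$, the submatrix of $G_Y$ between the last gate and the first is therefore $\pm\Gamma_{\ell_t}J\cdots J\Gamma_{\ell_1}$. Distinct chains end at distinct gates, at distance at most $C_nt$ in the tree of blocks. By Lemma 2(3),

$$\|(AJ)^t\|\le C_n\sum_{j\le C_nt}\chi_j .$$

The claim follows from Lemma 1.

*Step 2: $\|A-A_H\|\lesssim\xi e^{-1.3N}\log\Omega$.*

We work about $P$ on either $Y$ or $H$. On $Y$, put $r=\infty$ outside the star. Let $G^\circ$ be the Green function of the restriction to $r\ge\xi$. Let $\eta$ rise linearly from $0$ to $1$ on $2\xi\le r\le3\xi$, and put $Q=[U,\eta]$, so that $\|Q\|\le Cm$. The identities $G\eta=\eta G^\circ+GQG^\circ$ and $\eta G=G^\circ\eta-G^\circ QG$ give

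$$\eta G\eta=\eta^2G^\circ+G^\circ\eta QG^\circ-G^\circ QGQG^\circ .\tag{5}$$

A path from a gate to its $\ell$-th successor that stays in $r\ge\xi$ has at least $c\ell\xi$ steps. By the Neumann series and Lemma 2(1), the first two terms of (5) contribute at most $C\xi e^{-c\ell}$ to $\Gamma_\ell$ and to $\Gamma^H_\ell$. The sum over $\ell\ge\sqrt\Omega$ is negligible.

Let $1_{\mathcal G}$ be the indicator of all the gates in the star of $P$, and let $1_{\mathcal C}$ be that of $r\le4\xi$. Up to sign, the remaining term is

$$F=(1_{\mathcal G}G^\circ Q)\,(1_{\mathcal C}G1_{\mathcal C})\,(QG^\circ1_{\mathcal G}).$$

On $H$, Lemma 2 shows that the three factors have norms $\lesssim e^{-N/2}$, $\xi$ and $e^{-N/2}$.

To compare the two graphs, let $\zeta$ fall linearly from $1$ to $0$ on $0.8n\le r\le0.9n$. Then

$$G_Y\zeta=\zeta G_H+G_Y[U,\zeta]G_H,\qquad \zeta G_Y=G_H\zeta-G_H[U,\zeta]G_Y,$$

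and the same identities hold for $G^\circ$. By Lemma 2, passing from $H$ to $Y$ changes the three factors by $\lesssim e^{-0.8N}$, $\xi e^{-0.8N}$ and $e^{-0.8N}$. Hence $\|F_Y-F_H\|\lesssim\xi e^{-1.3N}$.

The operator $F_Y-F_H$ commutes with a full turn about $P$. Its submatrices, indexed by $\ell$, are thus the Fourier coefficients of a matrix function bounded by its norm. Their alternating sum over $\sqrt\Omega\le\ell\le\Omega$ is an integral against a shifted Dirichlet kernel, whose $L^1$ norm is at most $C\log\Omega$. This proves Step 2.

*Step 3: the leading eigenvalue.*

By Step 2 and Proposition 3(b),

$$AJ=\Lambda e^{-N}(R+R'),\qquad R=e^N\psi^+(\psi^-)^{\mathsf T}J,$$

with $\|R\|\lesssim1$ and $|\mathrm{tr}\,R|\gtrsim1$. Since $N\le L$, we have $\|R'\|\lesssim e^{-0.3N}+1/\log\Omega\lesssim e^{-0.3N}$.

The matrix $R$ has rank one, so

$$(z-R)^{-1}=\frac1z+\frac{R}{z(z-\mathrm{tr}\,R)}.$$

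On the circle $|z-\mathrm{tr}\,R|=|\mathrm{tr}\,R|/2$ this has norm $\lesssim1$. No eigenvalue of $R+sR'$ can therefore cross the circle for $0\le s\le1$, and $R+R'$ has an eigenvalue inside it. The spectral radius of $AJ$ is at least

$$N^{-C}e^{-N}\log\Omega\ \ge\ \tfrac12N^{-C}e^{L-N}.$$

This exceeds $1$ when $N=L-C'\log L$ with $C'$ large. Step 1 and the monotonicity of $\rho_n$ complete the proof of Theorem 1. ∎

## 5 The Instability Temperature Above Four Dimensions

Let $\Pi=\{0\}^2\times\mathbb Z^{d-2}$. The *bilayer* with parameters $(\beta,\mu)$ consists of two copies of $\mathbb Z^d$ with couplings $\beta$, together with a coupling $\mu$ between the two copies of each site of $\Pi$. The susceptibility of a graph is $\sup_x\sum_y\langle\sigma_x\sigma_y\rangle$, with free boundary conditions.

**Proposition 4.** *There is $\mu_0=\mu_0(d)>0$ with the following property. If $\beta_c/2\le\beta\le\beta_c$ and $\rho_n(\beta)<1$ for some $n$, then the bilayer $(\beta,\mu_0)$ has finite susceptibility.*

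**Proposition 5.** *Let $d\ge5$ and $\mu_0>0$. The bilayer $(\beta,\mu_0)$ has infinite susceptibility for some $\beta<\beta_c$.*

The bilayer does not depend on $n$. So these two statements, with monotonicity in $\beta$, prove Theorem 2. Proposition 5 is proved in Appendix B, and we now prove Proposition 4. The random-cluster, FKG and Holley arguments that we use can be found in [19].

### 5.1 Two-sheeted covers

A two-sheeted cover of a finite graph $W$ is given by signs $s_{xy}$ on its edges, where $-1$ means that the sheets are exchanged. Let $\sigma,\sigma'$ be the spins on the two sheets, and put $\sigma^\pm=(\sigma\pm\sigma')/2$. The Boltzmann weight is

$$\exp\Big(2\beta\sum_{xy}(\sigma^+_x\sigma^+_y+s_{xy}\sigma^-_x\sigma^-_y)\Big).$$

The agreement set $\mathsf A=\{x:\sigma_x=\sigma'_x\}$ therefore has the law

$$\mathbb P_s(\mathsf A)\propto Z(\mathsf A)\,Z(\mathsf A^c)\,\mathcal R(\mathsf A).$$

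Here $Z(S)$ is the Ising partition function of the subgraph induced on $S$, at inverse temperature $2\beta$. The factor $\mathcal R(\mathsf A)$ is the probability, in the corresponding random-cluster measure $\phi$ on $\mathsf A^c$, that no open cycle has negative sign product. Summing over all vertices $y$ of the cover gives

$$\sum_y\langle\sigma_x\sigma_y\rangle=2\,\mathbb E_sf,\qquad f(\mathsf A)=1_{x\in\mathsf A}\sum_{y\in\mathsf A}\langle\sigma_x\sigma_y\rangle_{\mathsf A,2\beta}.\tag{6}$$

By Griffiths' inequalities, $f$ is increasing. So is

$$\frac{Z(S\cup\{x\})}{Z(S)}=2\Big\langle\cosh\Big(2\beta\sum_{y\in S,\,y\sim x}\sigma_y\Big)\Big\rangle_S .$$

Hence $\mathbb P_+\propto Z(\mathsf A)Z(\mathsf A^c)$ satisfies the FKG lattice condition.

For $x\notin\mathsf A$, let $\mathcal U_x$ be the decreasing event that no negative open cycle avoids $x$. Then

$$\mathcal R(\mathsf A\cup\{x\})=\phi(\mathcal U_x\mid\text{all edges at }x\text{ are closed})\ \ge\ \phi(\mathcal U_x)\ \ge\ \mathcal R(\mathsf A).\tag{7}$$

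So $\mathcal R$ is increasing, and $\mathbb E_sf\ge\mathbb E_+f$. A two-sheeted cover thus has at least the susceptibility of its base, which is the two-sheeted case of Watanabe's inequality [14].

### 5.2 A branched cover dominates the bilayer

Align the blocks so that the coordinates $0$ and $1$ lie in different blocks, and let $W$ be a large box made of blocks. Put $s=-1$ exactly on the edges between $x_2=0$ and $x_2=1$ that have $x_1\le0$. Call the resulting cover $\widetilde W$. The signs are constant across each block face, so $\widetilde W$ is made of blocks. The disjoint plaquettes $\{0,1\}^2\times\{z\}$ have negative sign product, and we call them *marked*.

Suppose that $x$ lies in a marked plaquette contained in $\mathsf A^c$. In a configuration of $\mathcal U_x$, open the four edges of this plaquette and close all other edges touching it. The result lies in $\mathcal U_x$ and has a negative cycle. Only boundedly many edges have changed, so (7) improves to

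$$\mathcal R(\mathsf A)\le(1-c)\,\mathcal R(\mathsf A\cup\{x\}),\tag{8}$$

where $c=c(d)>0$ for $\beta_c/2\le\beta\le\beta_c$.

The bilayer over $W$ also satisfies (6), with the law

$$\mathbb P_\mu(\mathsf A)\propto\mathbb P_+(\mathsf A)\,e^{2\mu|\mathsf A\cap\Pi|}.$$

We claim that $\mathbb P_s$ stochastically dominates $\mathbb P_\mu$ for small $\mu$.

Fix $\mathsf A$ outside one marked plaquette. Let $\nu_+,\nu_s,\nu_\mu$ be the three conditional laws on subsets of the plaquette. Let $\mathcal R_1$ equal $\mathcal R$, except that its value at the empty subset is divided by $1-c$. By (8), $\mathcal R_1$ is still increasing. For an increasing event $\mathcal I$ not containing the empty subset, the FKG inequality gives

$$\nu_s(\mathcal I)=\frac{\nu_+(\mathcal R_11_{\mathcal I})}{\nu_+(\mathcal R)}\ \ge\ \nu_+(\mathcal I)\,\frac{\nu_+(\mathcal R_1)}{\nu_+(\mathcal R)}\ \ge\ \big(1+c\,\nu_s(\emptyset)\big)\,\nu_+(\mathcal I).$$

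The probability $\nu_s(\emptyset)$ is bounded below, since it concerns eight spins with bounded interactions. Also $\nu_\mu(\mathcal I)\le e^{2\mu}\nu_+(\mathcal I)$. So $\nu_s$ dominates $\nu_\mu$ for a suitable $\mu=\mu_0(d)>0$. At a site outside the marked plaquettes, the corresponding single-site domination follows from (7).

The conditional laws of $\mathbb P_{\mu_0}$ increase with the conditioning. We can therefore couple monotonically the two heat-bath chains that update marked plaquettes and the remaining single sites. This proves the claim. By (6), the susceptibility of the bilayer over $W$ is at most that of $\widetilde W$.

### 5.3 Comparison with the tree of blocks

Suppose $\rho_n(\beta)<1$, and choose $t\ge1$ with $2d\beta\chi_t\le1/2$. The mod-2 homology cover of a finite graph is a composition of two-sheeted covers. It has strictly larger girth, since no simple cycle lifts to a closed path. By repeating this on the graph of blocks of $\widetilde W$, we obtain a cover $W'$ whose graph of blocks has girth above $2t+3$. By Section 5.1, its susceptibility $\chi'$ is at least that of $\widetilde W$.

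The blocks of $W'$ within distance $t$ of any given block form a subgraph of $X_n$. Apply the Simon-Lieb inequality (B1) with the couplings of this subgraph. With Griffiths' inequality it gives

$$\chi'\le C(n,t)+2d\beta\chi_t\,\chi' .$$

Hence $\chi'\le2C(n,t)$, uniformly in $W$. This proves Proposition 4. ∎

## 6 Conclusion and outlook

For the zero-field square-lattice ferromagnet, the rgBP instability temperature converges to Onsager's value, as Zhou and Wang expected. The exponent of the shift is $1$, but its amplitude grows without bound. For $d\ge5$ there is a fixed interval of paramagnetic temperatures in which no block size makes the paramagnetic fixed point linearly stable. In those dimensions the sequence of rgBP thresholds cannot be extrapolated to the critical point.

Dimensions three and four are not covered. Proposition 4 holds there too, but the proof of Proposition 5 needs at least three directions along $\Pi$. Our results also do not cover redundant region graphs. Overlapping regions can close the short loops around block corners, and it would be useful to know whether this restores convergence for $d\ge5$.

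## Appendix A: Derivation of the Green function expression (3)

### A.1 Plane waves

We use standard properties of the Jacobi functions of modulus $k$ [20]. Put

$$E(u)=\sqrt k\,\mathrm{sn}(K'u/\pi),\qquad D(u)=\mathrm{dn}(K'u/\pi),\qquad \alpha_j=(2j+1)\pi/4,$$

and write $E_j=E(u-i\alpha_j)$ and $D_j=D(u-i\alpha_j)$. From $\mathrm{sn}(a-iK')=1/(k\,\mathrm{sn}\,a)$ and $\mathrm{dn}(a-iK')=i\,\mathrm{cn}\,a/\mathrm{sn}\,a$ we get

$$E_{j+2}=1/E_j,\qquad D_{j+4}=-D_j,\qquad D_jD_{j+2}=\frac{i\pi}{K'}\,\partial_u\log E_j .$$

Every vertex or face centre $v$ is a sum of *steps* $e^{i\alpha_j}/\sqrt2$. Let $\mathsf e_u(v)$ be the product of the corresponding factors $E_j$. A unit translation by $i^j$ multiplies it by $z_j=E_{j-1}E_j$. Define

$$\varphi^\pm_u(v,j)=\lambda^{\mp j}\,\mathsf e_u(v)\,(D_{j-1}\mp D_j).$$

A vertex needs an odd number of steps, so these functions change sign under $u\mapsto u+\Omega$. They also change sign under $u\mapsto u+2\pi i$.

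The addition theorems give

$$\frac{\mathrm{sn}\,a\ \mathrm{cn}\,a'-\mathrm{cn}\,a\ \mathrm{sn}\,a'}{\mathrm{dn}\,a+\mathrm{dn}\,a'}=\frac{\mathrm{sn}(a-a')}{1+\mathrm{dn}(a-a')}.$$

At $a-a'=iK'/2$ the right side is $(i/\sqrt k)/(1+\sqrt{1+k})=ix/k$. Consequently

$$z_j(D_{j+1}-D_{j+2})=x(D_{j-1}+D_j).$$

Put $b_j=D_{j-1}-D_j$, $b^*_j=D_{j+1}+D_{j+2}=-(Vb)_j$ and $\Delta=\mathrm{diag}(z_j)$. The last identity, with $j+2$ in place of $j$, says that $b=x\Delta Vb$. Equivalently,

$$U\varphi^+_u=\varphi^+_u .$$

Since $V$ is symmetric, $b^*$ is a left null vector of $1-x\Delta V$. Moreover $\varphi^-_{u-i\pi}(v,j)=\lambda^j\mathsf e_u(v)^{-1}b^*_j$, and

$$b^*_0b_0-b^*_2b_2=2(D_{-1}D_1-D_0D_2)=-\frac{2\pi i}{K'}\,\partial_u\log z_1 .\tag{A1}$$

For real $t$ we have $z_0(t)=|E(t+i\pi/4)|^2\in(0,1)$ and $|z_1(t)|=1$. Both are inverted on the line $\mathrm{Im}\,u=\pi$. Since $E(u+\Omega)=-E(u)$, the function $z_1$ winds an odd number of times over one period of either line. It is elliptic of order two. Hence it maps each of these two periods bijectively onto the unit circle, with non-zero derivative.

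### A.2 Bounds

Write $t=\Omega/2+\tau$ with $|\tau|\le\Omega/2$, and put $\omega(t)=\sqrt2\sum_{l\in\mathbb Z}\mathrm{sech}(t-l\Omega)$. By (2), $\omega=m\cosh\tau\,(1+O(m))$ for $|\tau|\le\Omega/4$, and $\omega\ge\frac12m'\cosh\tau$ throughout. Hence

$$\omega(t)\ge m'\big(1+\tfrac23\sinh^2(\tau/2)\big).\tag{A2}$$

On the strip $|\mathrm{Im}\,u|\le\pi/2$, the function $E$ is holomorphic, has simple zeros at $\Omega\mathbb Z$, and has modulus one on the boundary. Therefore $|E(u)|=\prod_l|\tanh\frac12(u-l\Omega)|$ there, and

$$-\log|E(t+iy)|=\sum_l\mathrm{artanh}\,\frac{\cos y}{\cosh(t-l\Omega)}\ \ge\ \frac{\omega(t)\cos y}{\sqrt2}.\tag{A3}$$

For the face centre $f=v+e^{i\alpha_j}/\sqrt2$, the identity $D^2=1-kE^2$ gives

$$(\mathsf e_u(v)D_j)^2=\mathsf e_u(v)^2-k\,\mathsf e_u(f)^2 .\tag{A4}$$

So $\varphi^\pm_u(e)$ can have poles only where $\mathsf e_u$ does, at the start of $e$ or at one of its two adjacent faces. If $e$ starts in quadrant $q$, then $\varphi^\pm_u(e)$ is therefore holomorphic for $|\mathrm{Im}\,u-\alpha_q|<\pi/2$. If $e$ joins two quadrants, it is holomorphic on both strips.

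Suppose that $v$ and its adjacent face centres are sums of steps whose directions are within $\pi/2$ of $y$. Then

$$|\varphi^\pm_{t+iy}(v,j)|\le C\sqrt m\,\cosh(\tau/2)\,\exp\big(-\omega(t)\,\mathrm{Re}(ve^{-iy})\big).\tag{A5}$$

For $1\le t\le\Omega-1$ this follows from (A3) and the series $D(u)=\frac\pi{2K'}\sum_l\mathrm{sech}\frac12(u-l\Omega)$. For the remaining $t$ it follows from (A3) and (A4), since there $\sqrt m\cosh(\tau/2)\ge c$.

The hypothesis of (A5) holds for $y=\arg v$, and for $y=\alpha_q$ when $v$ is in quadrant $q$. The bound also holds for $y=0$ when $v_1>1$, and for $y=\pi$ when $v_1<-1$. In these two cases $|z_1|=1$, so we may first move $v$ vertically next to the axis.

### A.3 The plane and the spiral

On the plane lattice, the Fourier transform of $G$ is $(1-x\Delta V)^{-1}$, up to the phases $\lambda^{\pm j}$. The determinant and the cofactors are Laurent polynomials in $z_0$ with degrees between $-1$ and $1$. For $|z_1|=1$, Section A.1 exhibits two roots of the determinant, one on each side of the unit circle. These are all its roots, they are simple, and the inverse matrix is bounded as $z_0\to\infty$.

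Let $e$ start strictly to the left of $g$. Push the $z_0$ contour to infinity. The residue at the outer root contributes

$$\frac{\varphi^+_u(e)\,\varphi^-_{u-i\pi}(g)}{b_0^*b_0-b_2^*b_2},\qquad \mathrm{Im}\,u=\pi .$$

Integrating against $dz_1/(2\pi iz_1)$ and using (A1) gives

$$G_{\rm plane}(e,g)=c_0\int_{(\pi)}\varphi^+_u(e)\,\varphi^-_{u-i\pi}(g)\,du,\qquad c_0=\pm\frac{K'}{4\pi^2}.\tag{A6}$$

Now fix $g$ in quadrant $0$ of $H$, and define

$$\mathcal F(u)=\frac{c_0}{2\pi i}\int_0^\Omega\varphi^-_t(g)\,\big[\kappa(t+i\pi-u)+\kappa(t-i\pi-u)\big]\,dt .$$

This function is holomorphic off the lines $\mathrm{Im}\,u=\pm\pi$, and it changes sign under $u\mapsto u+\Omega$. By the Plemelj formula, it jumps by $c_0\varphi^-_{u\mp i\pi}(g)$ when $u$ crosses these lines upwards. For $e$ in quadrant $q$, put

$$\Phi(e)=1_{-2\le q\le1}\,G_{\rm plane}(e,g)+\int_{(\alpha_q)}\varphi^+_u(e)\,\mathcal F(u)\,du .$$

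Then $(U\Phi)(e)+\delta_{e,g}$ is the same expression, with $q$ replaced by the quadrant in which $e$ ends. The integrand is periodic, so for an edge joining two quadrants we may shift from one contour to the other. A jump is met only at the angles $\pm\pi$. There, by (A6) and $\varphi^+_{u-2\pi i}=-\varphi^+_u$, it exactly compensates the change in the first term. Hence $(1-U)\Phi=\delta_g$.

By (A5) and the exponential decay of $\kappa$, the function $\Phi$ is square summable. So $\Phi=G_H(\cdot,g)$. Shifting the contours to $\theta_e$ and $\theta_g$ gives (3) for this $g$. A quarter turn, combined with $u\mapsto u+i\pi/2$, multiplies $\varphi^\pm$ by $\lambda^{\mp1}$. Thus (3) holds for every $g$.

### A.4 Proof of Proposition 3

By (A2), (A5) and the substitution $s=\sinh(\tau/2)$,

$$\int_{(\theta_e)}|\varphi^\pm_u(e)|\,|du|\le Cr^{-1/2}e^{-m'r}.\tag{A7}$$

Also $|\kappa(t+iy)|\le(\pi/\Omega)/\sinh(\pi|y|/\Omega)$. Inserting these bounds in (3) proves (a).

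For (b), move the contours in (3) to the heights $2\pi\ell$ and $\pi$. This gives

$$(-1)^\ell\Gamma^H_\ell(e,g)=\frac{c_0}{2\pi i}\int_0^\Omega\!\!\int_0^\Omega\varphi^+_t(e)\,\varphi^-_{t'+i\pi}(g-n)\,\kappa_\ell(t'-t)\,dt\,dt',$$

where $\kappa_\ell(s)=\kappa(s-2\pi i\ell)+\kappa(s-2\pi i(\ell-1))$. For $2\le\ell\le\Omega$ we have $c/\ell\le\kappa_\ell(0)/i\le C/\ell$, and $|\kappa_\ell'|\le C/\ell^2$ on the real line. With $S(t)=\sin(\pi t/\Omega)$, it follows that

$$\kappa_\ell(t'-t)=\kappa_\ell(0)S(t)S(t')+O\big((1+|\tau|)(1+|\tau'|)/\ell^2\big).$$

Define

$$\Lambda=\frac{c_0}{2\pi i}\sum_{\sqrt\Omega\le\ell\le\Omega}\kappa_\ell(0),\qquad \psi^+(e)=\int_0^\Omega\varphi^+_t(e)S(t)\,dt,\qquad \psi^-(g)=\int_0^\Omega\varphi^-_{t+i\pi}(g-n)S(t)\,dt .$$

Then $|\Lambda|$ has order $\log\Omega$. On $M$, (A2) and (A5) bound the integrals of $(1+|\tau|)|\varphi^\pm|$ by $C\sqrt m\,e^{-N/2}$. Since $M$ has at most $CN\xi^2$ elements, the first two estimates of (b) follow.

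For the third, first extend $M$ to an infinite vertical band. There

$$(J\psi^+)(v,j)=\big(h(v+i^j)-h(v)\big)\,\psi^+(v,j).$$

Sum over $v_2$ by Parseval's identity in the variable $z_1$. Then sum the increments of $h$ over $v_1$, which gives $+1$ for $j=0$ and $-1$ for $j=2$. By (A1), the resulting factor $b_0^*b_0-b_2^*b_2$ cancels the Jacobian, and

$$(\psi^-)^{\mathsf T}J\psi^+=\pm\frac{4\pi^2}{K'}\int_0^\Omega z_0(t)^n\,S(t)^2\,dt .$$

The integrand is non-negative. By (A3), $-\log z_0=m\cosh\tau\,(1+O(m))$ for $|\tau|\le1$. The integral is therefore at least $cN^{-1/2}e^{-N}$.

Returning to the finite band changes only terms with $|v_2|\ge n-2$. The products $\varphi^\pm S$ are periodic, so the contours defining $\psi^\pm$ may be shifted to the angle of the edge. Then (A7) bounds the total change by $Ce^{-2N}$. ∎

## Appendix B: Divergence of the bilayer susceptibility

### B.1 Known inequalities

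In this appendix $G(x,y)=\langle\sigma_x\sigma_y\rangle$ for a zero-field ferromagnet with coupling matrix $J$. A semicolon denotes a covariance, and

$$u_4(x,y,z,w)=\langle\sigma_x\sigma_y;\sigma_z\sigma_w\rangle-G(x,z)G(y,w)-G(x,w)G(y,z).$$

If $G'$ belongs to couplings $0\le J'\le J$, then entrywise

$$G\le G'+G'(J-J')G.\tag{B1}$$

This is a form of the Simon-Lieb inequality [21]. To obtain it, split each coupling into two parallel edges, rank the edges of $J-J'$ first, and cut the backbone [22] at the first such edge. We also use the tree diagram bound [23] and the Aizenman-Graham inequality [24]:

$$|u_4(x,y,z,w)|\le2\sum_vG(x,v)G(y,v)G(z,v)G(w,v),\tag{B2}$$

$$|u_4(x,y,z,w)|\le C\sum_vG(z,v)G(w,v)\Big[\sum_{v'}J_{vv'}\langle\sigma_x\sigma_y;\sigma_v\sigma_{v'}\rangle+(\delta_{vx}+\delta_{vy})G(x,y)\Big].\tag{B3}$$

From now on $d\ge5$, and constants depend only on $d$. Let $g_\delta$ be the two-point function of $\mathbb Z^d$ at $\beta_c-\delta$. The infrared bound [25] and Aizenman's susceptibility bound [23] give

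$$0\le\hat g_\delta(p)\le\frac C{\delta+|p|^2}.\tag{B4}$$

Duminil-Copin and Panis [26, Theorem 1.4 and Remark 1.7] proved that $g_\delta(0,x)\ge c|x|^{2-d}$ for $1\le|x|\le c\delta^{-1/2}$. Therefore

$$a(\delta):=\sum_{w\in\Pi}g_\delta(0,w)\ge c\log(1/\delta).\tag{B5}$$

Since $\hat g_\delta\ge0$, we also have $\sum_{w\in\Pi}g_\delta(x,w)\le a(\delta)$ for every $x$.

### B.2 Proof of Proposition 5

Suppose that the bilayer $(\beta,\mu_0)$ has finite susceptibility for every $\beta<\beta_c$. This makes the states below unique and justifies differentiation in the couplings.

There are arbitrarily small $\delta$ for which $\eta=\delta^{3/4}$ satisfies $a(\eta)\le0.8\,a(\delta)$. Otherwise $a(\delta_0^{(4/3)^j})\le(5/4)^ja(\delta_0)$ for some $\delta_0$ and all $j$, contrary to (B5). Fix such a small $\delta$, and put

$$\beta=\beta_c-\delta,\qquad \mu_1=1.1/a(\delta).$$

Restrict both layers to $\mathcal Q\times\mathbb Z^{d-2}$, where $\mathcal Q$ is a finite square. Take $\mathcal Q$ so large that, for one restricted layer at $\beta$, the sum in (B5) is at least $0.99\,a(\delta)$. We consider the couplings $(s\beta,s\mu)$ with

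$$0\le\mu\le\mu_1,\qquad 1\le s\le1+\frac\delta{2\beta}.$$

They lie below $(\beta_c-\delta/2,\mu_0)$, and $s\mu\,a(\eta)\le0.9$.

Let $\hat G(k)$ be the Fourier transform of $G$ in the last $d-2$ coordinates. It is a finite matrix. Put $\Theta=\|\hat G(0)\|\ge1$. Regard each cross-section as one vector spin. The infrared bound [25] in these $d-2$ directions then gives

$$\|\hat G(k)\|\le\min(\Theta,\,C|k|^{-2}).\tag{B6}$$

*Step 1: a bound on the bubble diagram.* Let $g$ equal $g_\eta$ within each restricted layer and $0$ between the layers. Define

$$\varepsilon=\sup_x\big\|(G(x,\cdot)-g(x,\cdot))_+\big\|_2<\infty .$$

Write $\bar\Pi$ for the two copies of $\Pi$, write $w'$ for the partner of $w\in\bar\Pi$, and let $\mathcal A$ be the adjacency matrix within the layers. Comparing with the couplings $(\beta_c-\eta,0)$ in (B1) gives

$$G(x,\cdot)\le g(x,\cdot)+s\mu\sum_{w\in\bar\Pi}g(x,w)\,G(w',\cdot)+\eta\,(g\mathcal AG)(x,\cdot).$$

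By (B4), the entries of $\hat g(k)$ are at most $C\log(2+|k|^{-1})$ in modulus. Its columns have squared norm at most $C/(\eta+|k|^2)$. Since $d-2\ge3$, Plancherel's identity and (B6) give

$$\Big\|\sum_{w\in\bar\Pi}g(x,w)g(w',\cdot)\Big\|_2^2\le C\int\frac{\log^2(2+|k|^{-1})}{|k|^2}\,dk\le C,$$

$$\|(g\mathcal AG)(x,\cdot)\|_2^2\le\frac C\eta\int\min(\Theta,|k|^{-2})^2\,dk\le\frac{C\,\Theta^{1/2}}\eta .$$

Hence $\varepsilon\le C\mu_1+0.9\,\varepsilon+C\eta^{1/2}\Theta^{1/4}$. Also $\|g(x,\cdot)\|_2\le C$ by (B4). We conclude that

$$\varepsilon\le C(\mu_1+\eta^{1/2}\Theta^{1/4}),\qquad \mathcal B:=\sup_x\|G(x,\cdot)\|_2^2\le C(1+\eta\,\Theta^{1/2}).\tag{B7}$$

*Step 2: $\Theta\le C/\delta$ at $s=1$.* Let $z^+$ be the neighbour of $z$ in the last coordinate direction. Apply (B3) with $w=z^+$ and sum over $z$. All the covariances are non-negative, so

$$\sum_zG(x,z)\,G(z^+,y)\le C\mathcal B\,\big(s\,\partial_sG+G\big)(x,y).$$

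Sum over the last $d-2$ coordinates of $y$, and pair both sides with a non-negative top eigenvector of $\hat G(0)$. This gives $\Theta^2\le C\mathcal B\,\partial_s(s\Theta)$. Insert (B7) and integrate over the whole range of $s$. With $\Theta$ evaluated at $s=1$, we obtain

$$c\,\delta\le\Theta^{-1}+2\eta\,\Theta^{-1/2}.$$

Since $\eta=\delta^{3/4}$, this forces $\Theta\le C/\delta$. By (B7), at $s=1$ we have $\varepsilon\le C(\mu_1+\delta^{1/8})$. This tends to $0$ with $\delta$, uniformly in $\mu\le\mu_1$.

*Step 3: growth in $\mu$.* Keep $s=1$. Put $\Sigma(x)=\sum_{y\in\bar\Pi}G(x,y)$, and let $\Sigma$ be its common value on $\bar\Pi$. Then $\Sigma\ge0.99\,a(\delta)$. Comparing with the couplings $(\beta,0)$ in (B1) gives, for every $x$,

$$\Sigma(x)\le a(\delta)+\mu\,a(\delta)\,\Sigma\le3\Sigma .$$

The functions $g(w,\cdot)$ and $g(w',\cdot)$ are supported on different layers. Therefore

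$$\mathcal B':=\sum_vG(w,v)\,G(w',v)\le C\varepsilon+\varepsilon^2=o(1).$$

Differentiate $\Sigma$ in $\mu$. The products of two-point functions sum to $\Sigma^2$. By (B2) and translation invariance along $\Pi$, the $u_4$ terms sum to at most $2(3\Sigma)^2\mathcal B'$ in absolute value. Hence

$$\partial_\mu\Sigma\ge(1-o(1))\,\Sigma^2\qquad(0\le\mu\le\mu_1).$$

Integration gives

$$\frac1{0.99\,a(\delta)}\ \ge\ \frac1{\Sigma|_{\mu=0}}\ \ge\ (1-o(1))\,\frac{1.1}{a(\delta)} .$$

This is false for small $\delta$. ∎
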